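\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\SA}{|\cS||\cA|}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Sample Complexity for Turn-based Stochastic Game\\ with Any Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

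\begin{document}
\maketitle

\begin{abstract}
Cui and Yang showed that a two-player zero-sum turn-based stochastic game (TBSG) can be solved to accuracy $\epsilon$ from $\widetilde O(\SA(1-\gamma)^{-3}\epsilon^{-2})$ simulator calls. We prove that this rate is attained in general-sum TBSG with any number of players, for stationary equilibria and for the full range of $\epsilon$. The bound does not involve the number of players. Planning in the empirical game cannot achieve it: we give games in which every empirical equilibrium is inaccurate unless the sample is larger by a factor of order $|\cS|$. Our algorithm instead audits an arbitrary plug-in solver and corrects the model until it agrees with the data on the solver's value functions. The key tool is a chain of sample batches in which each batch repairs the overfitting of the previous one. We also give a problem-dependent bound that replaces one factor $(1-\gamma)^{-1}$ by a span parameter, a bound for average reward, and a polynomial-time algorithm for pure time-dependent equilibria.
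\end{abstract}

\section{Introduction}

A basic question in multi-agent reinforcement learning is whether an equilibrium requires more data than an optimal policy. Turn-based stochastic game (TBSG) is a natural model in which to ask it. One player moves at each state, so the game has as many unknown transition distributions as a Markov decision process (MDP) of the same size. Any additional cost must come from the interaction between the players.

For two players with opposite interests, the question is answered up to logarithms. Let $\cS$ and $\cA$ be the state and action spaces, $\gamma$ the discount factor and $H=(1-\gamma)^{-1}$. \citet{cui2020} showed that, given a generative model, planning in the empirical game with perturbed rewards finds an $\epsilon$-Nash equilibrium from
\[
O\Big(\frac{\SA H^3}{\epsilon^2}\log\frac{\SA H}{\delta\epsilon}\Big)
\]
samples, with probability $1-\delta$, for all $\epsilon\in(0,H]$. For MDP, \citet{zurek2026} have since removed the perturbation and determined the logarithm exactly.

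These proofs rest on a leave-one-out argument. The samples at one state-action pair affect the empirical solution only through one scalar, and a scalar is easy to cover. In a general-sum game with $m$ players there are $m$ scalars, and they do not even determine the solution, because equilibria are not unique. Our first result shows that this obstacle is real. Each player can detect one feature of the sampling noise, and together the players steer the game towards it. As a result, the plug-in approach can need $\Omega(|\cS|^2\epsilon^{-2})$ samples at $\gamma=1/2$, whichever equilibrium is selected (Theorem~\ref{th:lower}).

Our main result is that the minimax rate is nevertheless attainable. From the same uniform sampling scheme and with an arbitrary solver,
\[
\widetilde O(\SA H^3\epsilon^{-2})
\]
samples give a stationary $\epsilon$-Nash equilibrium of any general-sum TBSG, for every number of players and every $\epsilon\in(0,H]$ (Theorem~\ref{th:main}). The solver never sees the samples. It plans in a synthetic model, its value functions are tested against the data, and a failed test leads to a small correction of the model. The difficulty is that the corrections themselves leak the data. We control the leak with a layered audit. The samples are cut into logarithmically many batches, and each batch corrects the one before it. We prove that the number of corrections at least halves from one batch to the next. The last batch therefore causes no correction and acts as a fresh holdout set for the entire run.

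The same algorithm adapts to easier games. If near-equilibrium values have span about $B$, then $\widetilde O(\SA H^2(B+\epsilon)\epsilon^{-2})$ samples suffice, without knowledge of $B$ (Theorem~\ref{th:span}). In a zero-sum game $B$ is at most the span of the optimal value, or $1$ if that span is smaller. The bound therefore improves on \citet{cui2020} in their own setting when $B$ and $\epsilon$ are small compared with $H$. It also yields $\widetilde O(\SA t_{\mathrm{mix}}\epsilon^{-2})$ samples for average-reward equilibria of uniformly mixing games (Corollary~\ref{cor:avg}).

This generality has two costs. Our bounds carry the sixth power of a logarithm, so for worst-case zero-sum games the bound of \citet{cui2020} is smaller by logarithmic factors. The solver is also called polynomially many times, and computing stationary equilibria of general-sum TBSG is PPAD-hard \citep{dgz2023,jms2023}. If strategies may depend on time, no oracle is needed: we obtain a pure equilibrium in polynomial time at the same sample rate (Theorem~\ref{th:poly}).

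\section{Preliminary}

\paragraph{Turn-based Stochastic Game}
An $m$-player TBSG is a tuple $\cG=(\cS=\cS_1\cup\dots\cup\cS_m,\cA,P,(r_i)_{i\le m},\gamma)$, where the finite sets $\cS_i$ are disjoint and $\gamma\in(0,1)$. At a state $s\in\cS_i$, player $i$ chooses an action $a$ from a nonempty subset of $\cA$ that may depend on $s$. Every player $j$ then receives $r_j(s,a)\in[0,1]$, and the next state is drawn from $P(s,a)$. The rewards are known and $P$ is unknown. A player who owns no state has no decision to make and can be deleted, so we assume $m\le|\cS|$.

For a strategy profile $\pi$, let
\[
V_i^\pi(s)=\E^\pi\Big[\sum_{t\ge0}\gamma^tr_i(s_t,a_t)\,\Big|\,s_0=s\Big].
\]
Let $V_i^{*,\pi}(s)$ be the supremum of this quantity over all strategies of player $i$, possibly history dependent, when the others follow $\pi$. We call $\pi$ an \emph{$\epsilon$-Nash equilibrium} if
\[
\gap(\pi):=\max_i\max_s\big(V_i^{*,\pi}(s)-V_i^\pi(s)\big)\le\epsilon .
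\]
A profile is \emph{stationary} if it assigns a fixed distribution over actions to each state. Against such a profile each player faces an MDP, and so has a stationary best response. A stationary exact equilibrium always exists \citep{fink1964}, although it may have to be mixed \citep{zinkevich2005}.

The zero-sum game is the case $m=2$, $r_2=1-r_1$. Write $\pi=(\mu,\nu)$ and measure all values for player 1. Then $V^{\mu,*}\le V^*\le V^{*,\nu}$ and $V^{*,\nu}-V^{\mu,*}\le2\gap(\pi)$. Hence $\gap(\pi)\le\epsilon/2$ implies the guarantee of \citet{cui2020}.

\paragraph{Generative Model Oracle and Plug-in Solver Approach}
A generative model returns an independent draw from $P(s,a)$ for any requested pair \citep{kearns1999}. We sample all pairs equally often, using at most $N$ draws in total. The \emph{empirical game} is obtained by replacing each $P(s,a)$ with the observed frequencies.

A \emph{plug-in solver} with error $\eopt$ takes any game with known transitions and returns a stationary $\eopt$-Nash equilibrium of it. It may be randomized, and it may select among equilibria in any way. Hats denote quantities computed in a game whose kernel is $\Ph$.

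\paragraph{Span Parameter}
Write $\spn(V)=\max V-\min V$. Our problem-dependent bound uses the following quantity.

\begin{definition}[Span parameter]\label{def:span}
$B(\cG)$ is the smallest $B\ge1$ such that $\spn(V_i^{*,\pi})\le B+2\gap(\pi)$ for every player $i$ and every stationary profile $\pi$.
\end{definition}

We always have $B(\cG)\le H$. In a zero-sum game, the inequalities above give $B(\cG)\le\max\{1,\spn(V^*)\}$. Suppose next that, under every stationary profile, any two rows of the $t_{\mathrm{mix}}$-step transition matrix are within total variation distance $1/2$. Then the expected reward at time $t$ has span at most $2^{-\lfloor t/t_{\mathrm{mix}}\rfloor}$ as a function of the initial state. Summing over $t$ gives $B(\cG)\le2t_{\mathrm{mix}}$ for every $\gamma$.

\paragraph{Notations}
For a vector, $|\cdot|$ is the maximum norm. Products, functions and inequalities of vectors are taken entrywise. We write $\ip pf=\sum_xp(x)f(x)$, $\Var_p(f)=\ip p{f^2}-\ip pf^2$ and $\Var_{s,a}=\Var_{P(s,a)}$. For a stationary profile $\sigma$, $P_\sigma$ is the induced transition matrix on $\cS$ and $r_\sigma$ is the induced reward vector. The letter $C$ denotes a sufficiently large absolute constant, $\delta\in(0,1)$ is the failure probability, and $\widetilde O$ hides logarithms.

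\section{Technical Lemmas from MDP}

We first identify what a model must satisfy for its equilibria to be useful. The two lemmas below are a form of the total variance argument of \citet{azar2013}. As in \citet{zurek2026}, they use a Bernstein-type bound on the model's own value vector and need no reward perturbation. All proofs are in the appendix.

\begin{lemma}\label{l:step}
Let $p$ be a distribution on $\cS$, and let $Y\in[0,b]^{\cS}$, $y\in[0,b]$, $\rho\le1$ and $c,z\ge0$, with $2cb\le1$. Put $\phi(v)=v-cv^2$. Then
\[
\rho+\gamma\ip pY-y\le\gamma c\Var_p(Y)+z
\quad\Longrightarrow\quad
\rho+\gamma\ip p{\phi(Y)}-\phi(y)\le z+2cb .
\]
\end{lemma}

Thus a Bellman error proportional to the variance is absorbed by bending the value function slightly. This suggests the following requirement.

\begin{definition}[Accuracy on a vector]\label{def:acc}
Let $\alpha,b>0$ and $\spn(V)\le b$. A kernel $\Ph$ is \emph{$(\alpha,b)$-accurate on $V$} if either $\alpha\sqrt b>1/10$, or
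\[
\big|\ip{P(s,a)-\Ph(s,a)}{V}\big|\le\frac{7\alpha}{2\sqrt b}\Var_{s,a}(V)+6\alpha\sqrt b\qquad\text{for all }(s,a).
\]
\end{definition}

\begin{lemma}\label{l:compare}
Let $\pi$ be stationary, and let $(V,\Vh)$ be either $(V_i^\pi,\Vh_i^\pi)$ or $(V_i^{*,\pi},\Vh_i^{*,\pi})$. If $\Ph$ is $(\alpha,b)$-accurate on $\Vh$, then $|V-\Vh|\le13H\alpha\sqrt b$.
\end{lemma}

It is therefore enough to find a model that is accurate on the $2m$ value vectors of one of its own equilibria.

\section{Warm up: The Empirical Game Overfits}

The empirical kernel is accurate on any vector fixed in advance. It need not be accurate on its own equilibrium values.

\begin{theorem}\label{th:lower}
Let $k\ge1024$, $0<\epsilon<1/64$ and $\gamma=1/2$. There is a TBSG with $k+1$ players, $k+3$ states and two actions that has the following property. If each pair is sampled $n<k/(64\epsilon)^2$ times, then with probability at least $3/4$, no stationary exact equilibrium of the empirical game is an $\epsilon$-Nash equilibrium of the true game.

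There is also a two-player game of the same size in which, for the same $n$ and with the same probability, some stationary exact equilibrium of the empirical game is not an $\epsilon$-Nash equilibrium of the true game.
\end{theorem}

The game has two hubs with identical transitions. Player $i$ moves to the hub whose samples happen to visit its own state more often. These choices make one hub look better to a further player, by an amount proportional to the total variation distance between the two empirical rows. On this game the plug-in approach needs as many samples as estimating a whole row.

\section{Problem-independent Upper Bound}

We now replace the empirical kernel with a model that is corrected during planning. Each state-action pair has its own auditor, which maintains one row of the model.

\subsection{Layered Audit Technique}\label{sec:audit}

In this subsection $p$ is an unknown distribution on $\cS$. Fix integers $J\ge2$ and $n\ge1$, put
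\[
\eta=\frac{72J^3}{n},\qquad\kappa=1+\frac1J,
\]
and assume $2|\cS|\le\eta e^J$. Let $X_1,\dots,X_J$ be the empirical distributions of $J$ independent batches of $n$ draws from $p$. Set $X_0=0$.

\begin{definition}[Auditor]\label{def:auditor}
Each level $j\in\{1,\dots,J\}$ stores two positive vectors, initially $w_j=\one$ and $u_j=e^{-J}\one$. Define
\[
W_j=\prod_{l=j+1}^Jw_l\quad(0\le j\le J),\qquad q=\sum_{j=1}^JW_ju_j,\qquad\widehat p=\frac q{\ip q\one}.
\]
The distribution $\widehat p$ is the current \emph{estimate}. A \emph{test} is a vector $f$ with $|f|\le1/(20J)$. Given a test, the auditor forms $g_j=W_j(f-4jf^2)$ for $0\le j\le J$. Level $j$ \emph{objects} if
\begin{equation}\label{eq:object}
\ip{X_j}{g_j}-\ip{X_{j-1}}{g_{j-1}}-\ip{u_j}{W_jf}>\eta .
\end{equation}
The set of objecting levels is the \emph{verdict}, and the test \emph{passes} if this set is empty. Once the verdict is computed, each objecting level makes the update
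\[
w_j\leftarrow\min\{\kappa\one,\ w_je^{g_j}\},\qquad u_j\leftarrow u_je^{g_j}.
\]
\end{definition}

One can read $w_jX_{j-1}+u_j$ as level $j$'s prediction of $X_j$. Substituting these predictions into one another gives $q$. The update is the unnormalized multiplicative weights rule, analyzed with the usual relative entropy potential \citep{kivinen1997}. Because level $j$ predicts $X_j$ from $X_{j-1}$, its loss is governed by the Hellinger distance between two measures.

\begin{lemma}\label{l:potential}
Apply the updates of Definition~\ref{def:auditor} along any finite sequence of tests with arbitrarily prescribed verdicts. Fix a level $j$. Let $G$, $F$ and $U$ be the sums of $g_j$, $g_{j-1}$ and $\ip{u_j}{W_jf}$, respectively, over the tests at which level $j$ objects. Then for all $p',p''\in[0,1]^{\cS}$,
\[
\ip{p'}G-\ip{p''}F-U\le3J^2\big\|\sqrt{p'}-\sqrt{p''}\big\|_2^2+\frac\eta2 .
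\]
In particular, when the verdicts follow \eqref{eq:object}, each level objects at most $n/(6J)$ times.
\end{lemma}

The actual batches $X_{j-1}$ and $X_j$ can be far apart in Hellinger distance. Lemma~\ref{l:potential}, however, holds for all pairs $p',p''$, and we apply it to two exponential tilts of $p$. This shows that a fixed sequence of $k$ objections at level $j$ has probability at most $e^{-6Jk}$. Only levels $j-1$, $j$ and $j+1$ look at these two batches. A count of their possible verdicts then shows that level $j$ cannot object often unless its neighbours object at least three times as often. This forces geometric decay along the levels and gives our key lemma.

\begin{lemma}\label{l:valid}
Suppose the auditor receives at most $T\le2^{J-2}$ tests. Suppose that each test, and the decision to stop, is a function of the earlier verdicts and of a random seed independent of the batches. Then with probability at least $1-e^{-J}$, every test $f$ that passes satisfies
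\begin{equation}\label{eq:valid}
\ip pf\le\ip qf+5J\ip p{f^2}+2J\eta ,
\end{equation}
where $q$ is the vector held by the auditor at the time of that test.
\end{lemma}

\subsection{Minimax Sample Complexity}

Algorithm~\ref{alg} submits the centered value vectors of the solver's output as tests. Centering makes $\ip qf=0$, so \eqref{eq:valid} turns into the inequality of Definition~\ref{def:acc}. Every submitted $f$ is a legal test, since $|f|\le\alpha\sqrt b/(2J)\le1/(20J)$.

\begin{algorithm}[ht]
\KwIn{Sample budget $N$, failure probability $\delta$, a plug-in solver.}
Set $J=\lceil2\log_2(4N/\delta)\rceil$, $n=\lfloor N/(\SA J)\rfloor$, $\eta=72J^3/n$ and $\alpha=J\sqrt\eta$\;
For each $(s,a)$, draw $J$ batches of $n$ samples from $P(s,a)$ and start an auditor on them\;
\Repeat{a round ends with no failed test}{
Let $\Ph(s,a)$ be the estimate of the auditor at $(s,a)$, for each $(s,a)$\;
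Call the solver on the game with kernel $\Ph$ and receive $\pi$\;
Let $\mathcal L$ list $(V,\max\{1,\spn(V)\})$ for all $V\in\{\Vh_i^\pi,\Vh_i^{*,\pi}:i\le m\}$\;
\For{each $(V,b)\in\mathcal L$ with $\alpha\sqrt b\le1/10$, each $(s,a)$ and each sign}{
Submit $f=\pm\frac{\alpha}{2J\sqrt b}\big(V-\ip{\Ph(s,a)}V\one\big)$ to the auditor at $(s,a)$\;
If the test fails, end the round at once\;
}
}
\KwOut{The last profile $\pi$.}
\caption{Solving TBSG via Audited Plug-in Solver}\label{alg}
\end{algorithm}

\begin{lemma}\label{l:alg}
Let $N\ge\SA J$. Algorithm~\ref{alg} stops within $N$ rounds, and $\alpha\le12J^3\sqrt{\SA/N}$. With probability at least $1-\delta$, the last model $\Ph$ is $(\alpha,b)$-accurate on $V$ for every $(V,b)$ in the last list.

The same holds if the solver and the list are replaced by any rule that maps $\Ph$ to a list of at most $N$ pairs $(V,b)$ with $b>0$ and $\spn(V)\le b$.
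\end{lemma}

Combining Lemmas~\ref{l:compare} and~\ref{l:alg} gives the main theorem.

\begin{theorem}\label{th:main}
Let $\cG$ be a general-sum TBSG with any number of players. Let $\epsilon\in(0,(1-\gamma)^{-1}]$, and let the solver have error $\eopt\le\epsilon/2$. If
\[
N\ge\frac{C\SA}{(1-\gamma)^3\epsilon^2}\log^6\Big(\frac{2\SA}{(1-\gamma)^3\epsilon^2\delta}\Big),
\]
then with probability at least $1-\delta$, Algorithm~\ref{alg} returns a stationary $\epsilon$-Nash equilibrium of $\cG$.
\end{theorem}

This is optimal up to logarithms, because an MDP is a game in which all players but one are idle. For $|\cS|\ge2$, $|\cA|\ge3$, $\gamma\ge1/2$, $\epsilon\le H/54$ and $\delta\le1/4$, any MDP learner that fixes its sample sizes in advance needs $\Omega(\SA H^3\epsilon^{-2}\log(\SA/(8\delta)))$ samples \citep{zurek2026}. \citet{feng2019} give a lower bound with the same polynomial dependence for adaptive sampling.

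In a zero-sum game the solver can be strategy iteration \citep{hansen2013}, and the output is then pure. In a general-sum game, the audit can be combined with backward induction.

\begin{theorem}\label{th:poly}
Let $\cG$, $\epsilon$ and $N$ be as in Theorem~\ref{th:main}. There is an algorithm that uses at most $N$ samples, $\mathrm{poly}(N,\log(1/\delta))$ elementary real operations and no solver, and returns a pure Markov time-dependent profile. With probability at least $1-\delta$, this profile is an $\epsilon$-Nash equilibrium of $\cG$.
\end{theorem}

The guarantee of Theorem~\ref{th:poly} holds from every initial state at time zero. We do not claim it for subgames that start arbitrarily late.

\section{Problem-dependent Upper Bound}

Algorithm~\ref{alg} scales each test by the span of the vector being tested. Let $\widehat b$ be the largest $b$ in the last list. Lemmas~\ref{l:compare} and~\ref{l:alg} show that, with probability at least $1-\delta$,
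\begin{equation}\label{eq:cert}
\gap(\pi)\le\eopt+26H\alpha\sqrt{\widehat b}.
\end{equation}
The learner can compute the right side. Bounding $\widehat b$ in terms of the true game gives the following refinement.

\begin{theorem}\label{th:span}
Let $B\ge B(\cG)$, $\epsilon\in(0,(1-\gamma)^{-1}]$ and $\eopt\le\epsilon/2$. If
\[
N\ge CM\log^6(2M/\delta),\qquad\text{where }M=\frac{\SA(B+\epsilon)}{(1-\gamma)^2\epsilon^2},
\]
then with probability at least $1-\delta$, Algorithm~\ref{alg} returns a stationary $\epsilon$-Nash equilibrium of $\cG$. The algorithm does not use $B$.
\end{theorem}

The reduction from average reward to discounting, used for MDP by \citet{jin2021} and \citet{zurek2024a}, now applies to any number of players.

\begin{corollary}\label{cor:avg}
Let $B\ge1$ and $\epsilon\in(0,1]$, and suppose $B(\cG)\le B$ at the discount factor $\gamma=1-\epsilon/(4B)$. Run Algorithm~\ref{alg} with this $\gamma$, with $\eopt\le B/2$, and with $N\ge CM\log^6(2M/\delta)$, where $M=\SA B\epsilon^{-2}$. With probability at least $1-\delta$, no player can raise its long-run average reward by more than $\epsilon$ by deviating from the output, from any initial state.
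\end{corollary}

For uniformly mixing games we may take $B=2t_{\mathrm{mix}}$. The resulting bound matches, up to logarithms, the single-player lower bound $\Omega(\SA t_{\mathrm{mix}}\epsilon^{-2})$ of \citet{jin2021}.

\section{Related Literature}

\paragraph{TBSG}
Stochastic games go back to \citet{shapley1953}. For zero-sum TBSG, \citet{sidford2020} reached the minimax rate for $\epsilon\le1$, and \citet{cui2020}, whose theorem we extend, covered the full range. \citet{zhang2020} treat simultaneous zero-sum games. For general-sum games with many players, \citet{song2021} and \citet{li2022} learn correlated or coarse correlated equilibria in finite-horizon problems, where strategies depend on time.

The closest work on stationary general-sum equilibria is \citet{subramanian2021}. They bound the Nash gap by the model error on $\Vh_i^\pi$ and $\Vh_i^{*,\pi}$, the same two vectors that we test. They also state sample bounds for the empirical game (Theorems 2 and 3 of the arXiv version). These contain the logarithm of the number of joint actions, which is linear in $m$. They are also asserted for every empirical equilibrium, and the second part of Theorem~\ref{th:lower} shows that this cannot hold in general, even for two players. We know of no earlier bound for stationary equilibria that attains the single-agent rate for all $m$.

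\paragraph{Generative Model}
The minimax rate for MDP is due to \citet{azar2013}. The range of $\epsilon$ was enlarged by \citet{agarwal2020}, who introduced absorbing models, and by \citet{li2020}, who introduced reward perturbation. \citet{zurek2024a,zurek2024b,zurek2026} obtained span-based bounds, removed the perturbation and found the sharp logarithm. Theorem~\ref{th:span} is a many-player counterpart of their span-based bounds. The idea of tilting a model so that it matches the data on selected value functions appears for MDP in \citet{rakhsha2023}, where it is used to repair an approximate model and speed up convergence.

\paragraph{Adaptive Data Analysis}
Our auditor borrows two ideas from this field. One is to keep a synthetic distribution that changes only after a failed comparison \citep{hardt2010}. The other is to take a union bound over short transcripts \citep{dwork2015}. Private multiplicative weights answers adaptive queries to additive error $\alpha$ with a sample size proportional to $\alpha^{-3}$ \citep{bassily2016}. \citet{lyu2024} show that this is necessary for methods that are also accurate on the whole sample, a property we do not require. \citet{gribelyuk2026} study whether the dependence can be made quadratic, and we claim no priority for a quadratic rate with additive error. An additive guarantee, used directly, gives $H^4$ in our problem. To reach $H^3$ we need an error that scales with the variance, together with an estimate that is a probability distribution. Lemma~\ref{l:valid} provides both.

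\section{Conclusion}

Up to logarithmic factors, learning a stationary equilibrium of a general-sum TBSG takes no more samples than learning an optimal policy, however many players there are. The empirical game does not achieve this rate, but an audited model does, with any solver. It remains open whether the extra logarithms are necessary, and whether one call to the solver can suffice.

\appendix

\section{Technical Lemmas from MDP}

\begin{proof}[Proof of Lemma~\ref{l:step}]
Put $\bar y=\ip pY$, $d=\rho+\gamma\bar y-y$ and $\omega=c(y+\gamma\bar y)$. Then $0\le\omega\le2cb\le1$, and
\begin{align*}
\rho+\gamma\ip p{\phi(Y)}-\phi(y)
&=d-\gamma c\Var_p(Y)+c(y^2-\gamma\bar y^2)\\
&\le d-\gamma c\Var_p(Y)+c(y^2-\gamma^2\bar y^2)\\
&=(1-\omega)d-\gamma c\Var_p(Y)+\omega\rho .
\end{align*}
The last line uses $y-\gamma\bar y=\rho-d$. By hypothesis $(1-\omega)d\le\gamma c\Var_p(Y)+z$, and also $\omega\rho\le2cb$.
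\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:compare}]
All values lie in $[0,H]$, so there is nothing to prove if $\alpha\sqrt b>1/10$. Otherwise put $c=7\alpha/(2\sqrt b)$ and $z=6\alpha\sqrt b$. Then $2cb\le1$ and $z+2cb=13\alpha\sqrt b$.

Let $\sigma$ be a stationary profile and $r$ a reward with values in $[0,1]$. Let $Z\in[0,H]^{\cS}$ be a vector on which $\Ph$ is $(\alpha,b)$-accurate. We claim that
\begin{equation}\label{eq:super}
r_\sigma+\gamma\Ph_\sigma Z\le Z\quad\Longrightarrow\quad(I-\gamma P_\sigma)^{-1}r_\sigma\le Z+13H\alpha\sqrt b\,\one .
\end{equation}
Average Definition~\ref{def:acc} over $a\sim\sigma(s)$. The variance of a mixture is at least the average of the variances, so
\[
r_\sigma(s)+\gamma\ip{P_\sigma(s)}Z-Z(s)\le\gamma c\Var_{P_\sigma(s)}(Z)+z .
\]
Let $v=\min Z$ and $Y=Z-v\one$. Apply Lemma~\ref{l:step} with $y=Y(s)$ and $\rho=r_\sigma(s)-(1-\gamma)v\le1$. For $\Psi=v\one+\phi(Y)\le Z$ this gives
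\[
r_\sigma+\gamma P_\sigma\Psi-\Psi\le13\alpha\sqrt b\,\one .
\]
Multiplying by the nonnegative matrix $(I-\gamma P_\sigma)^{-1}$ proves \eqref{eq:super}.

Accuracy on $Z$ is equivalent to accuracy on $H\one-Z$. Applying \eqref{eq:super} to $1-r$ and $H\one-Z$ therefore gives
\begin{equation}\label{eq:sub}
r_\sigma+\gamma\Ph_\sigma Z\ge Z\quad\Longrightarrow\quad(I-\gamma P_\sigma)^{-1}r_\sigma\ge Z-13H\alpha\sqrt b\,\one .
\end{equation}

Now take $r=r_i$ and $Z=\Vh$. If $\Vh=\Vh_i^\pi$, both implications apply with $\sigma=\pi$. Suppose $\Vh=\Vh_i^{*,\pi}$. By Bellman optimality, the premise of \eqref{eq:super} holds for every stationary $\sigma$ that differs from $\pi$ only on $\cS_i$. Letting player $i$ use a best response in the true game gives the upper bound on $V_i^{*,\pi}$. Letting player $i$ use a best response in the model makes the premise of \eqref{eq:sub} an equality. Since $V_i^{*,\pi}\ge V_i^\sigma$, this gives the lower bound.
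\end{proof}

\section{The Empirical Game Overfits}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{The game.} The players are $0,1,\dots,k$. Player $i\ge1$ owns a state $x_i$. Player $0$ owns a state $x_0$ and two hubs $o_0,o_1$. At each of $x_0,\dots,x_k$, action $a\in\{0,1\}$ leads deterministically to $o_a$. Each hub has one action, which leads to a uniform state in $\{x_1,\dots,x_k\}$.

Player $i\ge1$ receives $1$ at $x_i$, whichever action is played. Player $0$ receives $1$ whenever action $1$ is played at one of $x_1,\dots,x_k$, and receives $2\epsilon$ for action $0$ at $x_0$. All other rewards are zero.

\emph{Empirical equilibria.} Let $\Ph$ be the empirical kernel and put $d_j=\Ph(x_j\mid o_1)-\Ph(x_j\mid o_0)$. Fix a stationary profile $\pi$, and let $\sigma_j$ be the probability of action $1$ at $x_j$. Put
\[
\tau=\sum_{j=1}^kd_j\sigma_j\in[-1,1],\qquad D_i=\Vh_i^\pi(o_1)-\Vh_i^\pi(o_0).
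\]
We have $\Vh_i^\pi(x_j)=r_{i,\pi}(x_j)+\gamma\Vh_i^\pi(o_0)+\gamma\sigma_jD_i$ and $\sum_jd_j=0$. Hence $D_i=\gamma\sum_jd_jr_{i,\pi}(x_j)+\gamma^2\tau D_i$, that is,
\[
D_i=\frac{\gamma d_i}{1-\gamma^2\tau}\quad(i\ge1),\qquad D_0=\frac{\gamma\tau}{1-\gamma^2\tau}.
\]
In an exact equilibrium, the owner of a state plays only actions that maximize its own $Q$-value. So $\sigma_i=1$ if $d_i>0$, and $\sigma_i=0$ if $d_i<0$. It follows that $\tau=\Delta:=\frac12\sum_j|d_j|$.

If $\Delta>8\epsilon$, then $\gamma D_0\ge\Delta/4>2\epsilon$, so player $0$ plays action $1$ at $x_0$. In the true game the two hubs have equal values under every stationary profile. Switching to action $0$ at $x_0$ thus gains $2\epsilon$, and $\gap(\pi)\ge2\epsilon$.

\emph{The size of $\Delta$.} Let $\theta=\min\{1,\sqrt{k/n}\}$. Our assumptions give $\theta/8>8\epsilon$, so it suffices to show that $\Pr(\Delta<\theta/8)\le1/4$.

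Suppose $n<128$. Then $1-\Delta$ is at most the mass that $\Ph(\cdot\mid o_1)$ gives to the support of $\Ph(\cdot\mid o_0)$. This mass has mean at most $n/k\le1/8$. By Markov's inequality, $\Pr(\Delta<1/2)\le1/4$.

Suppose $n\ge128$. The variable $Z=nd_j$ is a sum of $n$ independent symmetric variables with values in $\{-1,0,1\}$. We have $v:=\E Z^2=\frac{2n}k(1-\frac1k)\ge\frac nk$ and $\E Z^4\le v+3v^2$. H\"older's inequality gives
\[
\E|Z|\ge\frac{v^{3/2}}{(\E Z^4)^{1/2}}\ge\frac12\min\{v,\sqrt v\},
\]
and therefore $\E\Delta\ge\theta/4$. Changing one of the $2n$ hub samples changes $\Delta$ by at most $1/n$. The Efron--Stein inequality then gives $\Var(\Delta)\le1/(2n)$. By Chebyshev's inequality, $\Pr(\Delta<\theta/8)\le32/\min\{n,k\}\le1/4$.

\emph{Two players.} Merge players $1,\dots,k$ into one player whose reward is identically zero. Let this player choose action $1$ at $x_j$ exactly when $d_j>0$. When $\Delta>8\epsilon$, this strategy together with action $1$ at $x_0$ is an exact empirical equilibrium. As above, its true gap is at least $2\epsilon$. If a formalism requires every joint action to be available at the hubs, send the additional ones to an absorbing state with zero rewards. The same profile remains an equilibrium.
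\end{proof}

\section{Problem-independent Upper Bound}

\begin{proof}[Proof of Lemma~\ref{l:potential}]
At all times $0<W_j\le\kappa^J\le e$. Since $4J|f|\le1/5$, we have $|g_j|\le1$ and, entrywise,
\[
g_j^2\le e\,(6/5)^2\,W_jf^2\le4W_jf^2 .
\]
The inequality $e^y-1\le y+y^2$ for $|y|\le1$ gives $e^{g_j}-1\le W_j(f-4(j-1)f^2)$. As $W_{j-1}=w_jW_j$ and $j\ge1$, we obtain
\begin{equation}\label{eq:chain}
w_j(e^{g_j}-1)\le g_{j-1},\qquad e^{g_j}-1\le W_jf .
\end{equation}

For $y\ge0$ and $z>0$, let $D(y,z)=y\log(y/z)-y+z\ge0$, with $0\log0=0$. This function is nondecreasing in $z$ for $z\ge y$, and
\[
D(y,z)-D(y,ze^g)=yg-z(e^g-1).
\]
Fix a state $x$, and write $\xi=p'(x)$, $\zeta=p''(x)$ and $h=(\sqrt\xi-\sqrt\zeta)^2$. Let $\omega=\min\{\xi/\zeta,\kappa\}$, with $\omega=1$ if $\zeta=0$. Let $\upsilon=\xi-\omega\zeta=\max\{\xi-\kappa\zeta,0\}$. Define the potential
\[
\Phi_x=\zeta D(\omega,w_j(x))+D(\upsilon,u_j(x))\ge0 .
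\]
It changes only when level $j$ objects. Since $\omega\le\kappa$, capping $w_j(x)$ at $\kappa$ cannot increase it. So an objection decreases $\Phi_x$ by at least
\[
\xi g_j-(\zeta w_j+u_j)(e^{g_j}-1)\ \ge\ \xi g_j-\zeta g_{j-1}-u_jW_jf ,
\]
where all vectors are evaluated at $x$ and we used \eqref{eq:chain}.

It remains to bound the initial potential. Since $\omega\le3/2$,
\[
D(\omega,1)\le(\omega-1)^2\le5(\sqrt\omega-1)^2 .
\]
When $\zeta>0$, the number $\omega$ lies between $1$ and $\xi/\zeta$. Hence $\zeta D(\omega,1)\le5h$ in all cases. Since $\upsilon\le1$, we also have $D(\upsilon,e^{-J})\le J\upsilon+e^{-J}$. Finally $\upsilon\le(J+1)h$, because
\[
(J+1)h-(\xi-\kappa\zeta)=\Big(\sqrt{J\xi}-(J+1)\sqrt{\zeta/J}\Big)^2\ge0 .
\]
Initially, then, $\Phi_x\le(5+J+J^2)h+e^{-J}\le3J^2h+e^{-J}$. Sum over the objections and over $x$, and use $|\cS|e^{-J}\le\eta/2$. This proves the first claim.

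Suppose now that the verdicts follow \eqref{eq:object} and that level $j$ objects $k\ge1$ times. Take $p'=X_j$ and $p''=X_{j-1}$. The left side exceeds $k\eta$, and the squared distance is at most $2$. Hence $k\eta/2\le6J^2$, so $k\le12J^2/\eta=n/(6J)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:valid}]
Let $k_j$ be the number of objections at level $j$, and put $k_{J+1}=0$.

\emph{Step 1: a fixed pattern of objections is unlikely.}
Fix $2\le j\le J$. Condition on the seed and on all batches except $X_{j-1}$ and $X_j$. By \eqref{eq:object}, these two batches are used only by the levels in $I=\{j-1,j,j+1\}\cap\{1,\dots,J\}$. A \emph{pattern} is a subset of $\{1,\dots,T\}\times I$, read as the list of tests at which these levels object.

Given a pattern, simulate the interaction for at most $T$ tests. Take the objections of the levels in $I$ from the pattern, and compute those of the other levels from \eqref{eq:object}. Under our conditioning, this simulation is deterministic. If the real run has the given pattern, then by induction on the tests it coincides with the simulation.

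Fix a pattern with exactly $k\ge1$ objections at level $j$. Let $G,F,U$ be the sums of Lemma~\ref{l:potential} in the simulation. They do not depend on $X_{j-1}$ or $X_j$. If the real run has this pattern, then summing \eqref{eq:object} gives
\begin{equation}\label{eq:event}
\ip{X_j}G-\ip{X_{j-1}}F-U>k\eta .
\end{equation}

Let $\beta=1/(6J^2)$. Let $p'$ and $p''$ be the distributions proportional to $pe^{\beta G}$ and $pe^{-\beta F}$. Direct computation gives
\[
\log\ip p{e^{\beta G}}=\beta\ip{p'}G-\KL(p'\|p),\qquad
\log\ip p{e^{-\beta F}}=-\beta\ip{p''}F-\KL(p''\|p).
\]
The triangle inequality and the standard bound $\|\sqrt{p'}-\sqrt p\|_2^2\le\KL(p'\|p)$ give
\[
\big\|\sqrt{p'}-\sqrt{p''}\big\|_2^2\le2\KL(p'\|p)+2\KL(p''\|p).
\]
Now apply Lemma~\ref{l:potential} to $p'$ and $p''$. Since $6J^2\beta=1$, the divergences cancel, and
\[
\log\ip p{e^{\beta G}}+\log\ip p{e^{-\beta F}}\le\beta(U+\eta/2).
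\]
The two batches consist of independent draws from $p$, so
\[
\E\exp\Big(n\beta\big(\ip{X_j}G-\ip{X_{j-1}}F-U\big)\Big)\le e^{n\beta\eta/2}.
\]
By Markov's inequality, \eqref{eq:event} has probability at most $e^{-n\beta\eta(k-1/2)}\le e^{-6Jk}$.

\emph{Step 2: the last level never objects.}
There are at most $(3T+1)^{4k}\le e^{4Jk}$ patterns with at most $4k$ elements. Step 1 and a union bound give
\[
\Pr\big(k_j\ge1\text{ and }k_{j-1}+k_{j+1}\le3k_j\big)\le\sum_{k\ge1}e^{4Jk}e^{-6Jk}\le2e^{-2J}.
\]
So, except with probability $2(J-1)e^{-2J}$,
\[
k_{j-1}+k_{j+1}\ge3k_j\qquad\text{for all }2\le j\le J.
\]
Starting from $k_{J+1}=0$, downward induction gives $k_{j-1}\ge2k_j$ for all these $j$. Hence $2^{J-1}k_J\le k_1\le T<2^{J-1}$, and so $k_J=0$.

\emph{Step 3: the last batch is a holdout set.}
Consider the modified run in which level $J$ is forbidden to object, stopped after at most $T$ tests. It does not use $X_J$, so its tests are independent of $X_J$. For a fixed $g$ with $|g|\le1$,
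\[
\E e^{-n\ip{X_J}g}=\ip p{e^{-g}}^n\le\exp\big(-n\ip pg+n\ip p{g^2}\big).
\]
Apply Markov's inequality and a union bound. Except with probability $Te^{-n\eta}\le e^{-2J}$, every test of the modified run satisfies
\begin{equation}\label{eq:holdout}
\ip p{g_J}\le\ip{X_J}{g_J}+\ip p{g_J^2}+\eta,\qquad\text{where }g_J=f-4Jf^2 .
\end{equation}

When $k_J=0$, the real run equals the modified run. If a test passes, then \eqref{eq:object} fails at every level. Summing over the levels, the terms telescope to
\[
\ip{X_J}{g_J}\le\ip qf+J\eta .
\]
Combine this with \eqref{eq:holdout} and $g_J^2\le2f^2$ to get
\[
\ip pf\le\ip qf+(4J+2)\ip p{f^2}+(J+1)\eta .
\]
This implies \eqref{eq:valid}, since $J\ge2$. The total failure probability is at most $2Je^{-2J}\le e^{-J}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:alg}]
We have $n\ge N/(2\SA J)$, so $\alpha^2=72J^5/n\le144J^6\SA/N$. Also $2^J\ge16N^2/\delta^2$ and $\eta\ge72/N$. Hence $2|\cS|\le\eta e^J$, as Section~\ref{sec:audit} requires.

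By Lemma~\ref{l:potential}, each auditor fails at most $n/6$ tests. Every round but the last contains a failed test, so there are at most $1+\SA n/6\le N$ rounds. Each list has at most $N$ entries; in Algorithm~\ref{alg} this holds because $2m\le2|\cS|\le N$. Each auditor therefore receives at most $T=2N^2\le2^{J-2}$ tests.

Fix a pair $(s,a)$. Take as the seed the samples of all other pairs together with the randomness of the solver. The algorithm uses the samples at $(s,a)$ only through the verdicts of that auditor, so Lemma~\ref{l:valid} applies. A union bound shows that \eqref{eq:valid} holds for all passed tests of all auditors, except with probability $\SA e^{-J}\le\delta$.

In the last round every test passes and no auditor changes. Take $(V,b)$ in the last list with $\alpha\sqrt b\le1/10$, and fix $(s,a)$. Put
\[
\lambda=\frac{\alpha}{2J\sqrt b},\qquad d=\ip{P(s,a)-\Ph(s,a)}V .
\]
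The two tests for $V$ at $(s,a)$ satisfy
\[
\ip qf=0,\qquad\ip{P(s,a)}f=\pm\lambda d,\qquad\ip{P(s,a)}{f^2}=\lambda^2\big(\Var_{s,a}(V)+d^2\big).
\]
So \eqref{eq:valid} gives
\[
|d|\le5J\lambda\Var_{s,a}(V)+5J\lambda d^2+\frac{2J\eta}\lambda .
\]
Since $|d|\le b$, we have $5J\lambda|d|\le\frac52\alpha\sqrt b\le\frac14$. Moreover $2J\eta/\lambda=4\alpha\sqrt b$. Therefore
\[
|d|\le\frac{10\alpha}{3\sqrt b}\Var_{s,a}(V)+\frac{16}3\alpha\sqrt b ,
\]
which implies the inequality of Definition~\ref{def:acc}.
\end{proof}

The next lemma converts the sample size conditions into bounds on $\alpha$.

\begin{lemma}\label{l:size}
For every $c_0\in(0,1]$ there is a constant $C$ such that the following holds. If $M\ge\SA$ and $N\ge CM\log^6(2M/\delta)$, then $N\ge\SA J$ and $\alpha\le c_0\sqrt{\SA/M}$.
\end{lemma}

\begin{proof}
Write $L=\log(2M/\delta)\ge\log2$ and $N=xML^6$, where $x\ge C\ge3$. Then $J\le C_1L\log x$ for an absolute constant $C_1$. So $N/J^6\ge Mx/(C_1\log x)^6$, which is at least $144M/c_0^2$ once $C$ is large enough. This gives $N\ge\SA J$, and the bound on $\alpha$ follows from Lemma~\ref{l:alg}.
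\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{l:size} with $M=\SA H^3/\epsilon^2\ge\SA$ and $c_0=1/52$. It gives $\alpha\le\epsilon/(52H^{3/2})$. Work on the event of Lemma~\ref{l:alg}. For each player $i$, Lemma~\ref{l:compare} gives
\[
|V_i^{*,\pi}-V_i^\pi|\le|V_i^{*,\pi}-\Vh_i^{*,\pi}|+|\Vh_i^{*,\pi}-\Vh_i^\pi|+|\Vh_i^\pi-V_i^\pi|\le\eopt+26H\alpha\sqrt{\widehat b}.
\]
This is \eqref{eq:cert}. Since $\widehat b\le H$, we conclude that $\gap(\pi)\le\epsilon/2+\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Let $t_0=\lceil H\log(4H/\epsilon)\rceil$, so that $\gamma^{t_0}H\le\epsilon/4$. In Algorithm~\ref{alg}, replace the solver by backward induction in the model. Start from $\Vh_{i,t_0}=0$ for all $i$. For $t=t_0-1,\dots,0$ and $s\in\cS_j$, set
\begin{align*}
\pi_t(s)&\in\arg\max_a\big\{r_j(s,a)+\gamma\ip{\Ph(s,a)}{\Vh_{j,t+1}}\big\},\\
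\Vh_{i,t}(s)&=r_i(s,\pi_t(s))+\gamma\ip{\Ph(s,\pi_t(s))}{\Vh_{i,t+1}}\qquad\text{for all }i.
\end{align*}
From time $t_0$ on, play any fixed pure profile. Let $\mathcal L$ list the pairs $(\Vh_{i,t},H)$ for $i\le m$ and $1\le t\le t_0$. Its length is $mt_0\le3|\cS|H^3/\epsilon^2\le N$, so Lemma~\ref{l:alg} applies. There are at most $N$ rounds, and each takes $\mathrm{poly}(N,J)$ arithmetic operations, comparisons, square roots and exponentials.

As in the previous proof, $\alpha\le\epsilon/(52H^{3/2})$, and in particular $\alpha\sqrt H\le1/10$. Work on the event of Lemma~\ref{l:alg}. Use Lemma~\ref{l:step} with $b=H$, $c=7\alpha/(2\sqrt H)$ and $z=6\alpha\sqrt H$. Note that $0\le\phi(v)\le v$ on $[0,H]$.

Let player $i$ use any strategy while the others follow $\pi$. At each time $t<t_0$, the action $a_t$ that is played satisfies
\[
r_i(s_t,a_t)+\gamma\ip{\Ph(s_t,a_t)}{\Vh_{i,t+1}}\le\Vh_{i,t}(s_t).
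\]
Accuracy on $\Vh_{i,t+1}$ and Lemma~\ref{l:step} then give
\[
r_i(s_t,a_t)+\gamma\ip{P(s_t,a_t)}{\phi(\Vh_{i,t+1})}-\phi(\Vh_{i,t}(s_t))\le13\alpha\sqrt H .
\]
Multiply by $\gamma^t$, take expectations in the true game and sum over $t<t_0$. The rewards from time $t_0$ on contribute at most $\gamma^{t_0}H$. We obtain
\[
V_i^{*,\pi}\le\Vh_{i,0}+\big(13\alpha H^{3/2}+\gamma^{t_0}H\big)\one\le\Vh_{i,0}+\frac\epsilon2\one .
\]

When all players follow $\pi$, the model's Bellman relation holds with equality. The same argument therefore applies to the reward $1-r_i$ and the vectors $H\one-\Vh_{i,t}$. It gives $V_i^\pi\ge\Vh_{i,0}-\frac\epsilon2\one$. Hence $\gap(\pi)\le\epsilon$.
\end{proof}

\section{Problem-dependent Upper Bound}

\begin{proof}[Proof of Theorem~\ref{th:span}]
Since $\epsilon\le H$, we have $M\ge\SA$. Lemma~\ref{l:size} with $c_0=1/104$ gives
\[
H\alpha\le\frac{\epsilon}{104\sqrt{B+\epsilon}} .
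\]
Work on the event of Lemma~\ref{l:alg}, and put $E=13H\alpha\sqrt{\widehat b}$. By \eqref{eq:cert}, $\gap(\pi)\le\eopt+2E$. Lemma~\ref{l:compare} and Definition~\ref{def:span} give
\[
\spn(\Vh_i^{*,\pi})\le\spn(V_i^{*,\pi})+2E\le B+2\eopt+6E .
\]
Also $0\le\Vh_i^{*,\pi}-\Vh_i^\pi\le\eopt\one$, so $\spn(\Vh_i^\pi)\le\spn(\Vh_i^{*,\pi})+\eopt$. Since $B\ge1$, it follows that
\[
\widehat b\le B+3\eopt+78H\alpha\sqrt{\widehat b}\le B+3\eopt+\frac{\widehat b}2+\frac{(78H\alpha)^2}2 .
\]
We have $(78H\alpha)^2\le\epsilon$ and $\eopt\le\epsilon/2$, so $\widehat b\le2B+4\epsilon\le4(B+\epsilon)$. Thus $2E\le52H\alpha\sqrt{B+\epsilon}\le\epsilon/2$, and $\gap(\pi)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:avg}]
Here $H=4B/\epsilon\ge B$. Apply Theorem~\ref{th:span} with target accuracy $B$. Its parameter $M$ equals $32\SA B\epsilon^{-2}$, so after enlarging $C$ we have $\gap(\pi)\le B$ with probability at least $1-\delta$. Definition~\ref{def:span} then gives $\spn(V_i^{*,\pi})\le3B$.

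Write $V=V_i^{*,\pi}$. Under any deviation of player $i$, Bellman optimality gives
\[
\E\,r_i(s_t,a_t)\le\E V(s_t)-\gamma\E V(s_{t+1})\le\E V(s_t)-\E V(s_{t+1})+(1-\gamma)\max V .
\]
Averaging over $t$ shows that the upper limit of the expected average reward is at most $(1-\gamma)\max V_i^{*,\pi}$. In the same way, the Bellman equation for $V_i^\pi$ shows that the average reward under $\pi$ is at least $(1-\gamma)\min V_i^\pi$. The difference is at most
\[
(1-\gamma)\big(\spn(V_i^{*,\pi})+\gap(\pi)\big)\le4B(1-\gamma)=\epsilon .\qedhere
\]
\end{proof}

\end{document}
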